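\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Do}{\bar{\Delta}_o}

\begin{document}

\title{The Overage--Staleness Trade-off at Large Thresholds Is a Staircase: Non-Preemptive M/G/1 Queues with Exponential-Type Service Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update system with a threshold $H$ can fail in two ways. The age at the receiver can exceed $H$, which is measured by the {\em overage probability}, and a packet can fail to be delivered within $H$, which is measured by the {\em stale update probability}. We determine the trade-off between the two as $H\to\infty$, over all non-preemptive disciplines that do not know service times in advance. The queue is a stable M/G/1 queue whose service time has an exponential-type tail and satisfies Cram\'er's condition, as all gamma and phase-type distributions do. The trade-off is a staircase. If the overage probability must decay with a given feasible exponent, then the smallest stale update probability is asymptotically $\gamma^k$ times its unconstrained minimum, where the number $\gamma$ and the integer $k$ are explicit. The same holds for the average overage. The optimum is attained by a discipline that never idles or drops a packet. In the M/M/1 queue, the best overage exponent is free exactly when the load is at most $1/2$. At every load below one, both overage metrics of that queue can be made asymptotically minimal while the stale update probability is asymptotically at most twice its minimum, and the factor two cannot be improved.
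\end{abstract}

\section{Introduction}

Many monitoring and control applications use one stream of status updates for two purposes. The receiver needs a recent sample at all times, and it also needs to act on each sample before that sample expires. Age of Information (AoI) \cite{kaul} describes the first need, and packet delay describes the second.

In \cite{zou}, Zou, Zhang, Wei and Subramaniam measure both needs against one threshold $H$. The {\em overage probability} and the {\em average overage} record how often and by how much the age exceeds $H$. The {\em stale update probability} is the fraction of packets that are dropped or delivered more than $H$ after their generation. They evaluate these metrics for three fixed queues. They find that a limited buffer puts a floor under the stale update probability, and that the two probabilities can move in opposite directions as the arrival rate grows. They leave open which scheduling disciplines minimize the metrics. The difficulty is that the metrics call for opposite orders of service: overage favors the newest packet, and staleness favors the oldest.

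Each side has been studied alone. The age distribution of standard queues is derived in \cite{inoue,champati}. In \cite{bedewy}, the authors prove that preemptive newest-first service is age-optimal for exponential service times. Age tails are optimized over buffer sizes in \cite{cao} and over preemption rules in \cite{li}. On the delay side, deadline scheduling is studied in \cite{panwar}, and loss asymptotics for a fixed rejection rule are obtained in \cite{zwart}. First come first serve (FCFS) has the best decay rate of the delay tail \cite{stolyar}, and the constant in front of that tail is improved or optimized in \cite{nudge,yu,harlev}.

Less is known about the two sides together. In \cite{talak}, the authors show that delay or its variance diverges as the mean age approaches its infimum, when the designer also chooses the service distribution. In \cite{sathya,citir}, status updates compete with a separate class of traffic. To the best of our knowledge, no earlier work determines the optimal trade-off between age violations and deadline violations for a single stream in a given queue.

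In this paper, we determine this trade-off for $H\to\infty$. We consider non-preemptive disciplines with unknown service times, in a stable M/G/1 queue that satisfies the tail conditions (A1) and (A2) below. Our contributions are: (a) a lower bound showing that an overage requirement forces an explicit number $k$ of fresh packets to overtake the packets most at risk, so that the stale update probability grows by a factor $\gamma^k$; (b) a lossless discipline that attains this factor for every feasible overage exponent; and (c) closed forms for the M/M/1 queue, where optimal freshness costs a factor of at most two.

The change of measure that we use, and the resulting description of a long busy period, are classical \cite{asm82,apq}. It is also known that adding one service time to a delay multiplies its tail constant by a moment generating function \cite{nudge,yu,charlet}. What is new here is the number of such additions that no discipline can avoid, and a discipline that needs no more.

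\section{System Model}

Packets $0,1,2,\dots$ are generated at times $0=A_0<A_1<\cdots$. The gaps $X_n=A_n-A_{n-1}$ are iid copies of an exponential variable $X$ with rate $\lambda$. There is one server and an unlimited buffer. Service times are iid copies of $S>0$, independent of the arrivals, and $\rho=\lambda\E[S]<1$. We assume:
\begin{itemize}
\item[(A1)] The limit $\eta=\lim_{x\to\infty}-x^{-1}\ln\Pp(S>x)$ exists, and $0<\eta<\infty$.
\item[(A2)] There is a $\theta\in(0,\eta)$ with $\E[e^{\theta S}]=1+\theta/\lambda$.
\end{itemize}
Gamma and phase-type distributions satisfy both conditions at every load $\rho<1$.

A {\em discipline} decides when to start a service and which waiting packet to serve. It may idle, drop waiting packets, randomize, and use $H$ and the whole history. A service cannot be interrupted, and its length is independent of all that is known when it starts. The three systems of \cite{zou} are disciplines in this sense. A {\em family} specifies one discipline for each $H$.

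\subsection{Overage Probability and Average Overage}

The age is $\Delta(t)=t-u(t)$, where $u(t)$ is the largest generation time among the packets delivered by time $t$, or $0$ if there are none. The two overage metrics are
\begin{align*}
P_o=\limsup_{T\to\infty}\frac1T\int_0^T\Pp(\Delta(t)>H)\,dt,\qquad
\Do=\limsup_{T\to\infty}\frac1T\int_0^T\E[(\Delta(t)-H)^+]\,dt .
\end{align*}
We write $P_o^*$ and $\Do^*$ for their infima over all disciplines.

Let $t>h$. Among the packets generated after $t-h$, the first to be served starts no earlier than the first arrival after $t-h$, and it then needs an independent service time. Hence $\Pp(\Delta(t)>h)\ge\Pp(X+S>h)$, and
\begin{align}\label{base}
P_o^*\ge\Pp(X+S>H),\qquad \Do^*\ge\E[(X+S-H)^+].
\end{align}
Both right-hand sides equal $e^{-(\alpha^*+o(1))H}$, where $\alpha^*=\min\{\lambda,\eta\}$. We say that a family {\em attains the exponent} $\alpha$ if $P_o\le e^{-(\alpha-o(1))H}$. By (\ref{base}), this requires $\alpha\le\alpha^*$.

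\subsection{Stale Update Probability}

Packet $n$ is {\em stale} if it is not delivered by its deadline $A_n+H$. As in \cite{zou}, this includes dropped packets. The stale update probability is
\begin{align*}
P_s=\limsup_{n\to\infty}\frac1n\sum_{i<n}\Pp(\text{packet $i$ is stale}),
\end{align*}
and $P_s^*$ is its infimum over all disciplines.

\section{The Trade-off in the M/G/1 Queue}

Define
\begin{align*}
\gamma=\E[e^{\theta S}]=1+\frac{\theta}{\lambda},\qquad
m=\frac{\E[Se^{\theta S}]}{\gamma},\qquad
c=\theta-\frac{\ln\gamma}{m},\qquad
\beta=1-\frac c\eta .
\end{align*}
Since $\ln\E[e^{sS}]$ is strictly convex in $s$, we have $0<\ln\gamma<\theta m$. Thus $0<c<\theta$ and $0<\beta<1$. The steps of the staircase lie at
\begin{align}\label{alphak}
\alpha_k=\theta+\eta-\frac{\eta}{1+\beta+\cdots+\beta^k},\qquad k=0,1,2,\dots
\end{align}
These numbers increase from $\alpha_0=\theta$ to the limit $\theta+\eta-c>\alpha^*$.

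\begin{theorem}\label{main}
Assume $\rho<1$, (A1) and (A2), and let $H\to\infty$.

(a) Let $k\ge1$ and $\alpha>\alpha_{k-1}$. Every family with $\min\{P_o,\Do\}\le e^{-\alpha H}$ for all large $H$ satisfies
\begin{align*}
\liminf P_s/P_s^*\ge\gamma^k .
\end{align*}

(b) Let $k\ge0$ and $\alpha_k'=\min\{\alpha_k,\eta,\lambda+\theta\}$. There is a family of work-conserving disciplines that drop no packets, with $\limsup P_s/P_s^*\le\gamma^k$ and
\begin{align*}
P_o\le\Pp(X+S>H)+e^{-(\alpha_k'-o(1))H},\qquad
\Do\le\E[(X+S-H)^+]+e^{-(\alpha_k'-o(1))H}.
\end{align*}
\end{theorem}

The two parts match, and together they give the whole trade-off.

\begin{corollary}\label{stair}
Under the same assumptions, let $0<\alpha\le\alpha^*$ and $k(\alpha)=\min\{k\ge0:\alpha_k\ge\alpha\}$. Every family that attains the exponent $\alpha$ has $\liminf P_s/P_s^*\ge\gamma^{k(\alpha)}$, and one such family has
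\begin{align*}
P_s/P_s^*\to\gamma^{k(\alpha)} .
\end{align*}
The same holds if the exponent is required of $\Do$. Moreover, if $\lambda<\min\{\eta,\alpha_k\}$, then the family of Theorem~\ref{main}(b) has $P_o/P_o^*\to1$ and $\Do/\Do^*\to1$.
\end{corollary}

\begin{proof}
The lower bound is trivial if $k(\alpha)=0$. Otherwise, apply part (a) with an exponent strictly between $\alpha_{k(\alpha)-1}$ and $\alpha$. The family of part (b) attains $\alpha$ because $\alpha'_{k(\alpha)}\ge\alpha$. In the last claim we have $\alpha'_k>\lambda$, while the bounds in (\ref{base}) are at least $e^{-\lambda H}$ and $e^{-\lambda H}/\lambda$.
\end{proof}

We call $\gamma^{k(\alpha)}$ the {\em price} of the exponent $\alpha$. The next result is derived in the Appendix.

\begin{corollary}\label{mm1}
In the non-preemptive M/M/1 queue with $\rho<1$, the price of the best exponent $\alpha^*=\lambda$ is $\rho^{-k}$, where $k$ is the least nonnegative integer with
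\begin{align*}
2(1-\rho)(1+\beta+\cdots+\beta^k)\ge1,\qquad \beta=\rho(1-\ln\rho).
\end{align*}
This price equals $1$ exactly when $\rho\le1/2$. It tends to $2$ as $\rho\downarrow1/2$ and to $\sqrt e$ as $\rho\uparrow1$. For every $\rho<1$, some family satisfies
\begin{align*}
P_o/P_o^*\to1,\qquad \Do/\Do^*\to1,\qquad \limsup P_s/P_s^*\le2,
\end{align*}
and no constant smaller than $2$ works for all loads.
\end{corollary}

Both parts of Theorem~\ref{main} rest on one partition of the unit interval. The {\em checkpoints of order $k$} are $0=t_0<t_1<\cdots<t_{k+1}=1$, where
\begin{align*}
1-t_l=\frac{1+\beta+\cdots+\beta^{k-l}}{1+\beta+\cdots+\beta^k},\qquad 0\le l\le k .
\end{align*}
Since $(1-t_{l-1})-\beta(1-t_l)=1/(1+\beta+\cdots+\beta^k)$, they satisfy
\begin{align}\label{balance}
\theta-c(1-t_l)+\eta(1-t_l+t_{l-1})=\alpha_k,\qquad 1\le l\le k+1 .
\end{align}

The following informal picture explains (\ref{balance}). Stale packets come from rare episodes of slow service, which have exponent $\theta$. Consider a packet that will just miss its deadline in such an episode, at the moment when its age is $t_lH$. The rest of the slow service has exponent $c(1-t_l)$, so the history so far has exponent $\theta-c(1-t_l)$. Suppose that the receiver was last refreshed when the packet had age $t_{l-1}H$. One service of length $(1-t_l+t_{l-1})H$ now causes overage, and the total exponent is the left side of (\ref{balance}). The best placement of $k$ refreshes makes these $k+1$ exponents equal. Each refresh puts one more service ahead of the waiting packet, which costs a factor $\gamma$.

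The next three sections prove Theorem~\ref{main}. Throughout, $C$ denotes constants that do not depend on $H$.

\section{Long Busy Periods}\label{prelim}

\subsection{Reaching a High Level}

Let $S_0,S_1,\dots$ be iid service times, and let $W_n$ be the FCFS waiting times in an initially empty queue. We use the standard bounds \cite{apq}
\begin{align}\label{kingman}
\Pp(W_n=0)\ge1-\rho,\qquad \Pp(W_n>x)\le e^{-\theta x}\quad(x\in\mathbb R).
\end{align}
The second bound also holds for the stationary workload. Put
\begin{align*}
T_n=S_0+\cdots+S_{n-1},\qquad Z_n^k=T_{n+k}-A_n,\qquad \nu=\min\{n\ge1:Z_n^0\le0\}.
\end{align*}
The first busy period contains $\nu$ packets, and $\E[\nu]=1/(1-\rho)$. Within it, $Z_n^k$ is the waiting time of packet $n$ if all earlier packets and $k$ later ones are served before it. For a level $x$, define
\begin{align*}
J=\min\{n\ge0:Z_n^k>x\},\qquad \xi=Z_J^k-x,\qquad \Lambda=\#\{n\ge0:Z_n^k>x\}.
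\end{align*}

Under the tilted law $\tilde\Pp$, the gaps are exponential with rate $\lambda+\theta$, and the service times have law $\gamma^{-1}e^{\theta s}\Pp(S\in ds)$, whose mean is $m$. The strictly convex function $s\mapsto\E[e^{s(S-X)}]$ equals $1$ at $s=0$ and at $s=\theta$. Hence
\begin{align*}
\varphi:=\E[e^{\theta(S-X)/2}]<1,\qquad m>\frac1{\lambda+\theta},\qquad \kappa:=\tilde\Pp(\nu=\infty)>0 .
\end{align*}
For a nonlattice random walk with finite positive drift, the overshoot over a level $x\to\infty$ converges in law. The limit has a density and does not depend on the starting point \cite[Ch.~VIII]{apq}. Let $\xi_\infty$ be this limit for the steps $S-X$ under $\tilde\Pp$.

When $x=H-L$ with $L\ge0$ fixed, we call a path with $J<\infty$ {\em regular} if:
\begin{itemize}
\item[(R1)] $|T_n-mn|\le H^{2/3}$ and $|A_n-n/(\lambda+\theta)|\le H^{2/3}$ for all $n\le J+2\sqrt H$;
\item[(R2)] $Z_n^k\le H-L$ for all $n>J+\sqrt H$;
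\item[(R3)] $S_n,X_n\le H^{1/3}$ for all $n\le H^{3/2}$, and $A_{\lfloor H^{3/2}\rfloor}>A_J+2H$.
\end{itemize}
On a regular path, $J=O(H)$ and $T_J=A_J+H+O(H^{1/3})$.

\begin{lemma}\label{walk}
Fix $k\ge0$.

(i) For all real $x$ and all $N\ge1$, with $C$ depending only on $k$ and the queue,
\begin{align*}
\E[\Lambda]\le\E[\Lambda^2]\le Ce^{-\theta x},\qquad
\E\bigl[\#\{n\ge J+N:Z_n^k+S_{n+k}>x\}\bigr]\le C\varphi^Ne^{-\theta x}.
\end{align*}

(ii) For bounded monotone $f$, as $x\to\infty$,
\begin{align*}
e^{\theta x}\,\E[f(\xi);J<\nu]\to\gamma^k\kappa\,\tilde\E[e^{-\theta\xi_\infty}f(\xi_\infty)].
\end{align*}

(iii) For $x=H-L$, the probability that $J<\infty$ and the path is not regular is $o(e^{-\theta H})$.
\end{lemma}

\begin{proof}
Let $\mathcal G_n$ be generated by $X_1,\dots,X_n$ and $S_0,\dots,S_{n+k-1}$. On $\mathcal G_n$ we have $d\Pp/d\tilde\Pp=\gamma^ke^{-\theta Z_n^k}$. Let $\hat\Pp$ be the law that follows $\tilde\Pp$ up to the stopping time $J$ and draws all later variables from their original laws. Then, for every random variable $Y\ge0$,
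\begin{align}\label{tilt}
\E[Y;J<\infty]=\gamma^ke^{-\theta x}\,\hat\E[e^{-\theta\xi}Y].
\end{align}
Under both $\Pp$ and $\hat\Pp$, the Chernoff bound gives
\begin{align}\label{after}
\Pr(Z^k_{J+i}+S_{J+i+k}>x\mid\mathcal G_J)\le\gamma e^{\theta\xi/2}\varphi^i,\qquad i\ge0 .
\end{align}
By Minkowski's inequality, $\E[\Lambda^2\mid\mathcal G_J]\le Ce^{\theta\xi/2}$. With (\ref{tilt}), this proves the first bound in (i). Summing (\ref{after}) over $i\ge N$ proves the second.

For (ii), the event $\{J<\nu\}$ lies in $\mathcal G_J$, so (\ref{tilt}) turns the left side into $\gamma^k\tilde\E[e^{-\theta\xi}f(\xi);J<\nu]$. For fixed $n$, replacing $\{J<\nu\}$ by $\{n<\nu\}$ changes this by at most $C\tilde\Pp(n<\nu<\infty)+o(1)$. Condition on $\mathcal G_n$, use the convergence of the overshoot, and then let $n\to\infty$.

For (iii), by (\ref{tilt}) it suffices that the path is regular with $\hat\Pp$-probability tending to one. By the law of large numbers, $J\le CH$ with such probability. Kolmogorov's inequality bounds the fluctuations of the tilted sums by $H^{2/3}/2$, and the $O(\sqrt H)$ later terms contribute $O(\sqrt H)$. This gives (R1). Property (R2) follows from (\ref{after}) and the tightness of $\xi$. The first part of (R3) follows from a union bound, because the original and the tilted laws have exponential moments. The second part is the law of large numbers.
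\end{proof}

\subsection{Serving Packets Close to Their Deadlines}

Near the deadlines, the oldest packet need not be the best one to serve. For a finite set $D$ of deadlines and a starting time $w$, define $v(w,\emptyset)=0$ and
\begin{align}\label{dp}
v(w,D)=\min_{d\in D}\E\bigl[\mathbf 1\{w+S>d\}+v(w+S,D\setminus\{d\})\bigr].
\end{align}
By induction, $0\le v\le|D|$, and $v$ is nondecreasing in $w$, nonincreasing in each deadline, and unchanged by a common shift of $w$ and $D$.

\begin{lemma}\label{end}
Suppose that no packet in a given set with deadlines $D$ starts service before time $w$. The expected number of these packets that are stale is at least $v(w,D)$, even conditionally on extra information that is independent of their service times. Serving them back to back from time $w$, always choosing a minimizer in (\ref{dp}), gives exactly $v(w,D)$.
\end{lemma}

\begin{proof}
We use induction on $|D|$. If none of the packets is ever served, all are stale. Otherwise, let the first one start at time $w'\ge w$ and have deadline $d$. The others cannot start before $w'+S$. The conditional cost is thus at least $\E[\mathbf 1\{w'+S>d\}+v(w'+S,D\setminus\{d\})]\ge v(w',D)\ge v(w,D)$. For the stated rule, every step is an equality.
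\end{proof}

For $L\ge0$ and $N\ge1$, put $V_N(w)=\E[v(w,\{A_0,\dots,A_{N-1}\})]$ and
\begin{align*}
\Phi(L,N)=(1-\rho)\kappa e^{\theta L}\,\tilde\E[e^{-\theta\xi_\infty}V_N(\xi_\infty-L)].
\end{align*}
At the level $x=H-L$, Lemma~\ref{walk}(ii) gives
\begin{align}\label{phi}
(1-\rho)\,\E[V_N(\xi-L);J<\nu]=(\gamma^k\Phi(L,N)+o(1))e^{-\theta H}.
\end{align}
We never need to evaluate $\Phi$, because it does not depend on $k$ and appears in both the lower and the upper bound.

\section{Lower Bound for Every Discipline}\label{lower}

\begin{proposition}\label{low}
Fix $k\ge0$, $L\ge0$, $N\ge1$ and a family. If $k\ge1$, assume that $\min\{P_o,\Do\}\le e^{-\alpha H}$ for some $\alpha>\alpha_{k-1}$ and all large $H$. Then $\liminf e^{\theta H}P_s\ge\gamma^k\Phi(L,N)$.
\end{proposition}

The proof occupies the two subsections below.

\subsection{Stale Update Probability}

Split the packets into consecutive blocks of size $B=\lceil H^2\rceil$. Give each block its own infinite iid sequence of service times, and assign its terms to the packets of the block in the order in which they start service. This does not change the law of the system.

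Consider one block. Number its packets from $0$, call its sequence $S_0,S_1,\dots$, and let $W_n$ be the FCFS waiting times computed from these data alone. Let $\sigma_n$ be the time at which the discipline starts the service that uses $S_n$, with $\sigma_n=\infty$ if it never does. By time $\sigma_b$, at least $b+1$ packets of the block have arrived. Therefore
\begin{align}\label{sigma}
\sigma_n\ge A_b+S_b+\cdots+S_{n-1}\qquad(n\ge b).
\end{align}

For $0\le b\le B-2H^{3/2}$, apply the definitions of Section~\ref{prelim}, at level $H-L$, to the arrivals and service times from index $b$ onward. Write $j=b+J$ and $w=A_j+H-L+\xi$, and define
\begin{align*}
\Omega_b=\{W_b=0,\ W_n\le H/2\text{ for all }n<b\}\cap\{J<\nu,\ j+N\le B,\ W_j>H/2\}.
\end{align*}
These events are disjoint, because on $\Omega_b$ the index $b$ starts the first FCFS busy period with a waiting time above $H/2$. The first event in the intersection is independent of the data from $b$ onward. By (\ref{kingman}), its probability is at least $1-\rho-Be^{-\theta H/2}$. If $W_b=0$, $J<\nu$ and the path is regular, then the conditions $j+N\le B$ and $W_j>H/2$ hold for large $H$.

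Let $F_b$ be the event that at least $k$ packets of the block with index at least $j+N$ start service before time $w$. Condition on all arrival times, the randomization of the discipline, the sequences of the other blocks, and $S_0,\dots,S_{j+k-1}$. By (\ref{sigma}), $\sigma_{j+k}\ge w$. Hence this information determines $\Omega_b$ and $F_b$, and the remaining terms of the sequence are still iid.

On $\Omega_b\cap F_b$, at most $j+k$ packets of the block start before $w$, and at most $j$ of them have index below $j+N$. So at least $N$ of the packets $0,\dots,j+N-1$ do not start before $w$. In increasing order, the deadlines of any $N$ of them are no later than those of packets $j,\dots,j+N-1$. By Lemma~\ref{end}, the conditional expected number of stale packets in the block is at least
\begin{align*}
v\bigl(\xi-L,\{A_{j+i}-A_j:0\le i<N\}\bigr).
\end{align*}
The gaps after packet $j$ are independent of $\xi$ and $\Omega_b$. The expected number of stale packets in the block is therefore at least
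\begin{align*}
\sum_b\E[V_N(\xi-L);\Omega_b]-N\sum_b\Pp(\Omega_b\setminus F_b).
\end{align*}
Call the block {\em exceptional} if, for some $b$, the event $\Omega_b\setminus F_b$ occurs and the path from $b$ onward is regular. By (\ref{phi}) and Lemma~\ref{walk}(iii), the last display is at least
\begin{align}\label{block}
Be^{-\theta H}\bigl(\gamma^k\Phi(L,N)-o(1)\bigr)-N\,\Pp(\text{the block is exceptional}),
\end{align}
with the same $o(1)$ for all blocks. For $k=0$ no block is exceptional, and the proof is complete. For $k\ge1$, it remains to show that the long-run expected fraction of exceptional blocks is $o(e^{-\theta H})$.

\subsection{Small Overage Forces Overtaking}

Let $0=t_0<\cdots<t_k=1$ be the checkpoints of order $k-1$. Choose $\delta>0$ with $2\delta<\min_l(t_l-t_{l-1})$ and $2\eta\delta<\alpha-\alpha_{k-1}$. For an integer $s\ge0$ and $1\le l\le k$, put
\begin{align*}
y_l^-=s+(t_{l-1}+\delta)H,\qquad y_l^+=s+(t_l-\delta)H,\qquad n_l=\lfloor(1-t_l)H/m\rfloor .
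\end{align*}
The {\em block of $s$} is the block that contains the last packet generated by time $s$. Define two events:
\begin{itemize}
\item $U_l(s)$: no packet generated after $y_l^-$ starts service by time $y_l^+$.
\item $Y_l(s)$: among the first $B$ terms of the sequence of the block of $s$, there are $n_l$ consecutive terms, none assigned by time $y_l^+$, whose sum is at least $mn_l-2H^{2/3}$. For $n_l=0$ this event is certain.
\end{itemize}

We claim that, for large $H$, an exceptional block is the block of $s=\lceil A_j\rceil$, and that $U_l(s)\cap Y_l(s)$ occurs for some $l$. By (R3), all packets generated in $[A_j,A_j+2H]$ belong to the block, and those generated after $s+\delta H$ have index at least $j+N$. The $k$ windows $(y_l^-,y_l^+]$ are disjoint and end before $w$. If every $U_l(s)$ failed, then $F_b$ would occur. So some $U_l(s)$ occurs.

For this $l$, consider the terms $S_{j-n_l},\dots,S_{j-1}$. By (R1), $J\ge H/m-O(H^{2/3})>n_l$, and the sum of these terms is within $2H^{2/3}$ of $mn_l$. By (\ref{sigma}) and (R1),
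\begin{align*}
\sigma_{j-n_l}\ge w-mn_l-O(H^{2/3})\ge A_j+t_lH-O(H^{2/3})>y_l^+ .
\end{align*}
Thus none of the terms is assigned by time $y_l^+$, and the claim follows.

Next we bound the probabilities of these events. The history up to $y_l^+$ determines $U_l(s)$ and the block of $s$. Given this history, the unassigned terms are iid. A union bound and the Chernoff bound give
\begin{align}\label{slow}
\Pp(U_l(s)\cap Y_l(s))\le\Pp(U_l(s))\,B\gamma^{n_l}e^{-\theta(mn_l-2H^{2/3})}
=\Pp(U_l(s))\,e^{-c(1-t_l)H+o(H)} .
\end{align}
Let $z_l=(1-t_l+t_{l-1}+2\delta)H+2$. Suppose that $U_l(s)$ occurs, and that the first service to start after $y_l^+$, if there is one, lasts longer than $z_l$. Then no packet generated after $y_l^-$ is delivered by time $y_l^++z_l=y_l^-+H+2$. Hence
\begin{align}\label{charge}
\Pp(U_l(s))\,\Pp(S>z_l)\le\int_{y_l^-+H+1}^{y_l^-+H+2}\Pp(\Delta(t)>H+1)\,dt .
\end{align}
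As $s$ varies, these unit intervals do not overlap. The upper long-run average of the integrand is at most $\min\{P_o,\Do\}\le e^{-\alpha H}$. Combining (\ref{slow}), (\ref{charge}), (A1) and (\ref{balance}), we obtain
\begin{align*}
\limsup_{n\to\infty}\frac1n\sum_{s<n}\Pp(U_l(s)\cap Y_l(s))
&\le e^{-[\alpha+c(1-t_l)-\eta(1-t_l+t_{l-1}+2\delta)-o(1)]H}\\
&=e^{-[\theta+\alpha-\alpha_{k-1}-2\eta\delta-o(1)]H}.
\end{align*}

Different exceptional blocks give different values of $s$. With probability tending to one as $n\to\infty$, the first $n$ blocks give values $s<2nB/\lambda$. The long-run expected fraction of exceptional blocks is thus at most $2kB/\lambda$ times the last bound, which is $o(e^{-\theta H})$ by the choice of $\delta$. Averaging (\ref{block}) over the blocks and dividing by $B$ proves Proposition~\ref{low}. \hfill$\square$

\section{A Discipline That Attains the Bound}\label{upper}

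Fix $k\ge0$, $L\ge0$ and $N\ge1$, and let $t_0,\dots,t_{k+1}$ be the checkpoints of order $k$. Fix $\varepsilon>0$ smaller than $\eta-\theta$ and than every $t_{l+1}-t_l$. The discipline normally refreshes the receiver whenever the age reaches about $\varepsilon H$. When the queue begins to look like a regular path, it refreshes only at the checkpoints.

Let $q=\lceil H/m-H^{3/4}\rceil$. An {\em alert} begins at the first time $\tau$ in a busy period at which the system holds $q$ packets. It ends at the earliest of three times: $\tau+(1+\varepsilon)H$; the end of the busy period; and the first time $\tau+s$ at which the number of deliveries in $(\tau,\tau+s]$ exceeds $s/m+H^{3/4}$.

Every time that is not strictly inside an alert is a {\em check time}. Strictly inside an alert, the only check times are $\tau+t_1H,\dots,\tau+t_kH$. Let $g(t)$ be the latest check time at or before $t$, minus $\varepsilon H$.

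The server never idles while a packet waits, and no packet is dropped. A service starting at time $t$ is assigned as follows.
\begin{enumerate}
\item If no packet generated at or after $g(t)$ has started service, and the most recently generated packet is waiting, serve that packet. We call this a {\em refresh}.
\item Otherwise serve the oldest waiting packet, with one exception. The first time in a busy period that this rule finds the oldest waiting packet older than $H-L$, the $N$ oldest waiting packets (all of them, if there are fewer) form the {\em urgent group}. Until that group is exhausted, this rule picks from it a minimizer in (\ref{dp}).
\end{enumerate}
We number the service times $S_0,S_1,\dots$ in the order in which the services start. The starting times of services, the number in the system and the busy periods are then the same as under FCFS. The discipline regenerates at the start of each busy period.

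\subsection{Stale Update Probability}

\begin{proposition}\label{up}
With $C$ independent of $\varepsilon$, $L$ and $N$, this discipline satisfies
\begin{align*}
\limsup e^{\theta H}P_s\le\gamma^k\Phi(L,N)+C\,\E[e^{\theta S};S>L]+Ce^{\theta L}\varphi^N .
\end{align*}
\end{proposition}

\begin{proof}
Let $K$ be the number of stale packets in the first busy period. By the renewal reward theorem, $P_s=(1-\rho)\E[K]$.

{\em Step 1: irregular paths.} Let $y_1<y_2<y_3$ be times of refreshes. The packet chosen at $y_2$ was generated after $y_1$, so $y_1<g(y_3)\le y_3-\varepsilon H$. An interval of length $H$ thus contains at most $2/\varepsilon+2$ refreshes. Put $M=\lceil2/\varepsilon\rceil+N+k+3$. A packet can be overtaken only by a refresh or within the urgent group. Hence it is overtaken at most $M-1$ times by its deadline.

Suppose that packet $n<\nu$ is not delivered by time $A_n+h$, where $0\le h\le H$. Then at most $n+M$ services have started by that time, and the last of them is unfinished. Therefore
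\begin{align}\label{crude}
\text{packet $n$ is not delivered by }A_n+h\quad\Longrightarrow\quad Z_n^M>h .
\end{align}
Let $J'$ and $\Lambda'$ be the quantities $J$ and $\Lambda$ for the walk $Z^M$ at level $H-L$, and let $R$ be the event that this walk has a regular path. By (\ref{crude}), $K\le\Lambda'$, and $K=0$ unless $J'<\nu$. The Cauchy--Schwarz inequality and Lemma~\ref{walk}(i),(iii) give $\E[K;R^c]=o(e^{-\theta H})$.

{\em Step 2: the alert on a regular path.} Assume that $R$ occurs, $J'<\nu$, and $H$ is large. Put $n^*=J'+\lfloor2\sqrt H\rfloor$. All packets up to $n^*$ arrive by time $A_{J'}+O(H^{2/3})$, whereas $T_{J'}=A_{J'}+H+O(H^{1/3})$. So they all belong to the first busy period.

By (R1), the number of deliveries by time $t\le T_{n^*}$ is $t/m+O(H^{2/3})$. The number in the system at time $t\le A_{J'}$ is $(\lambda+\theta-1/m)t+O(H^{2/3})$. At $t=A_{J'}$ this number is $(T_{J'}-A_{J'})/m+O(H^{2/3})=H/m+O(H^{2/3})$. Hence an alert begins at a time
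\begin{align*}
\tau=A_{J'}-\frac{H^{3/4}}{\lambda+\theta-1/m}+O(H^{2/3}).
\end{align*}
None of the three conditions for ending it is met by time $T_{n^*}=\tau+H+o(H)$.

{\em Step 3: the schedule on a regular path.} By (\ref{crude}), a packet with index below $J'$ is delivered by age $H-L$. So the urgent group is not formed before time $T_{J'}$. Before that time, rule 2 serves only packets with index below $J'$, and these were generated by time $\tau+o(H)$.

By (R3), all services and all gaps up to time $T_{n^*}$ last at most $H^{1/3}$. During the alert, $g$ is constant between check times. Hence $[\tau,\tau+t_1H)$ contains at most one refresh, and it takes place by time $\tau+H^{1/3}<A_{J'}$. This refresh and all earlier ones serve packets with index below $J'$.

At time $\tau+t_lH$, for $1\le l\le k$, every packet that has started was generated by time $\tau+t_{l-1}H+o(H)$, which is less than $g(\tau+t_lH)$. So the next service is a refresh. Its packet was generated no earlier than $\tau+t_lH-H^{1/3}$. This packet has index above $n^*$, and it prevents further refreshes until the next check time. There are thus exactly $k$ refreshes in $[A_{J'},T_{n^*}]$. All take place before $T_{J'}$, and all serve packets with index above $n^*$.

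It follows that packet $J'$ is the oldest waiting packet at time $T_{J'+k}$. From then on, packet $n$ is the oldest at time $T_{n+k}$, when its age is $Z_n^k$, until the urgent group is formed. Let $J$ and $\xi$ refer to the walk $Z^k$ at level $H-L$. Since $Z^k\le Z^M$, property (R2) shows that either $J=\infty$ or $J'\le J\le J'+\sqrt H$. In the second case $J<\nu$, the urgent group is $\{J,\dots,J+N-1\}$, and it is served back to back from time $T_{J+k}$. Every other packet $n$ with $J'\le n\le J'+\sqrt H$ has delay $Z_n^k+S_{n+k}$. Packets outside this range are not stale, by (\ref{crude}) and (R2).

{\em Step 4: counting.} On $R$ we therefore have $K\le K_1+K_2+K_3$, where the following three variables are defined on every path. If $J<\nu$, then $K_1$ is the number of missed deadlines when the rule of Lemma~\ref{end} serves packets $J,\dots,J+N-1$ from time $T_{J+k}$ with service times $S_{J+k},S_{J+k+1},\dots$. Otherwise $K_1=0$. Further,
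\begin{align*}
K_2=\#\{n:S_{n+k}>L,\ Z_n^k>H-S_{n+k}\},\qquad
K_3=\#\{n\ge J+N:Z_n^k+S_{n+k}>H-L\}.
\end{align*}
Here $K_2$ covers the stale packets $n<J$, for which $Z_n^k\le H-L$.

Lemma~\ref{end} gives $\E[K_1]=\E[V_N(\xi-L);J<\nu]$, which is evaluated in (\ref{phi}). Since $S_{n+k}$ is independent of $Z_n^k$, Lemma~\ref{walk}(i) gives $\E[K_2]\le Ce^{-\theta H}\E[e^{\theta S};S>L]$. It also gives $\E[K_3]\le C\varphi^Ne^{-\theta(H-L)}$. Adding these bounds to Step 1 completes the proof.
\end{proof}

\subsection{Overage Probability and Average Overage}

By regeneration, the two overage metrics are expectations in the stationary version of the system. Let $\Delta$ be the stationary age.

\begin{proposition}\label{age}
For all large $H$ and all $h\ge H$,
\begin{align*}
\Pp(\Delta>h)\le\Pp(X+S>h)+e^{-[\alpha_k'-(2\eta+2)\varepsilon]H}\,e^{-\theta(h-H)} .
\end{align*}
\end{proposition}

\begin{proof}
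{\em Step 1: long alerts are rare.} Suppose that the arrival of packet $n$ begins an alert that lasts longer than $s$. At time $A_n$, service number $j=n-q+1$ is in progress. It started at time $A_j+W_j$. In the next $s$ time units, the server stays busy and completes at most $p=\lfloor s/m+H^{3/4}\rfloor$ services. Hence
\begin{align*}
W_j+S_j+\cdots+S_{j+p}>A_n-A_j+s .
\end{align*}
The variable $W_j$, these service times, and the $q-1$ gaps in $A_n-A_j$ are independent. Since $\E[e^{-\theta X}]=1/\gamma$, the bound (\ref{kingman}) shows that the event has probability at most
\begin{align}\label{alert}
e^{-\theta s}\gamma^{p+1-(q-1)}\le e^{-\theta H+c(H-s)+o(H)},
\end{align}
uniformly in $n$ and $s\ge0$. The long-run rate of such alerts is at most $\lambda$ times this bound.

Now consider the stationary system, and let $r$ be the first check time at or after $\varepsilon H$. Suppose that $r>\varepsilon H+x$ with $x\ge0$. Then time $\varepsilon H$ lies inside an alert that began at some $\tau\in[-H,\varepsilon H]$. Let $\tau+t_lH$ be the preceding check time. Then $x\le(t_{l+1}-t_l+\varepsilon)H$, and the alert lasts longer than $t_lH+x$. By (\ref{alert}),
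\begin{align}\label{rtail}
\Pp(r>\varepsilon H+x)\le\sum_{l=0}^k\mathbf 1\{x\le(t_{l+1}-t_l+\varepsilon)H\}\,e^{-\theta H+c(H-t_lH-x)+o(H)} .
\end{align}

{\em Step 2: what overage requires.} The event $\Delta(h)>h$ means that no packet generated after time $0$ is delivered by time $h$. Let $X$ be the first arrival time after $0$. The part of this event on which $X>h$, or on which that arrival finds the system empty, has probability at most $\Pp(X+S>h)$.

On the rest of the event, the server is busy throughout $[0,h]$. Let $y$ be the last start of a service strictly before $\min\{h,\max\{X,r\}\}$. Let $S'$ and $S''$ be the lengths of that service and the next one. We claim that
\begin{align}\label{two}
S'+S''>h-y .
\end{align}
This is clear if $y+S'\ge h$. Otherwise, a service starts at time $y+S'\ge\max\{X,r\}$, where $g\ge0$. No packet generated after $0$ has started before then, because it would already have been delivered. So rule 1 serves the newest packet, which was generated after $0$. Its service must end after $h$, which proves (\ref{two}).

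Let $i<h$ be the integer with $y\in(i,i+1]$. Since $y<\max\{X,r\}$, one of two events occurs. Either $r>i$, or $0\le i<X$ and the server is busy at time $i$. Both events are determined by the history up to time $i$. The second requires a workload above $i$ at time $0$ and no arrival in $(0,i]$, so its probability is at most $e^{-(\lambda+\theta)i}$.

Given the history up to $i$, the expected number of services that start in $(i,i+1]$ is bounded by a constant. For each of them, its length and the next length are independent of the past. Put $\eta'=\eta-\varepsilon>\theta$. Since $\E[e^{\eta'S}]<\infty$, the inequality (\ref{two}) gives
\begin{align}\label{sum}
\Pp(\Delta>h)\le\Pp(X+S>h)+C\sum_{0\le i<h}e^{-(\lambda+\theta)i-\eta'(h-i)}+C\sum_{i<h}\Pp(r>i)\,e^{-\eta'(h-i)} .
\end{align}

{\em Step 3: the sums.} The first sum is at most $(h+1)e^{-\min\{\lambda+\theta,\eta'\}h}$. In the second sum, the terms with $i<\varepsilon H$ contribute at most $Ce^{-\eta'(h-\varepsilon H)}$. For the other terms, we put $i=\varepsilon H+x$ and use (\ref{rtail}), which leaves $O(H)$ terms. Since $\eta'>c$, the bound for a given $l$ is largest at $x=(t_{l+1}-t_l+\varepsilon)H$. There it equals
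\begin{align*}
e^{-[\theta-c(1-t_{l+1}-\varepsilon)+\eta'(1-t_{l+1}+t_l-2\varepsilon)-o(1)]H}\,e^{-\eta'(h-H)} .
\end{align*}
By (\ref{balance}), the expression in square brackets is at least $\alpha_k-(2\eta+1)\varepsilon-o(1)$. Substituting these three bounds into (\ref{sum}) proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $\Phi^*=\sup_{L,N}\Phi(L,N)$. Since $V_1(w)=1$ for $w\ge0$, we have $\Phi^*\ge\Phi(0,1)>0$. Proposition~\ref{low} with $k=0$ applies to every family, so $\liminf e^{\theta H}P_s^*\ge\Phi^*$. By (\ref{kingman}), FCFS has $P_s\le\gamma e^{-\theta H}$, so $\Phi^*\le\gamma$.

Fix $k$. Choose $\varepsilon_i\to0$, $L_i\to\infty$, and $N_i$ with $e^{\theta L_i}\varphi^{N_i}\to0$. Use the parameters $(\varepsilon_i,L_i,N_i)$ for $H\in[H_i,H_{i+1})$, where $H_i$ increases sufficiently fast. By Proposition~\ref{up}, this family has
\begin{align}\label{final}
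\limsup e^{\theta H}P_s\le\gamma^k\Phi^* .
\end{align}
Proposition~\ref{age} at $h=H$ gives the bound on $P_o$ in part (b), and its integral over $h\ge H$ gives the bound on $\Do$. The case $k=0$ of (\ref{final}) shows that $e^{\theta H}P_s^*\to\Phi^*$. Part (b) now follows from (\ref{final}), and part (a) follows from Proposition~\ref{low} by taking the supremum over $L$ and $N$. \hfill$\square$

\section{Numerical Results}

In this section, we evaluate the limiting formulas. The values describe $H\to\infty$ and are not simulations at a finite threshold.

Table~\ref{tab1} shows the staircase for the M/M/1 queue with service rate $1$ and load $0.9$. FCFS has overage exponent $0.1$ in this queue \cite{inoue}. One forced overtake raises the exponent almost sixfold, at a cost of $11\%$ more stale updates than the minimum. Five overtakes reach the best exponent. By contrast, the M/M/1/1 and M/M/1/$2^*$ systems drop a fixed fraction of the packets for every $H$ \cite{zou}, so their ratio $P_s/P_s^*$ grows exponentially.

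\begin{table}[ht]
\centering
\caption{The staircase for the M/M/1 queue with $\lambda=0.9$ and $\mu=1$.}
\label{tab1}
\begin{tabular}{l|cccccc}
Overtakes $k$ & 0 & 1 & 2 & 3 & 4 & 5\\ \hline
Largest exponent $\min\{\alpha_k,\alpha^*\}$ & 0.100 & 0.599 & 0.765 & 0.848 & 0.898 & 0.900\\
Price $\gamma^k$ & 1.000 & 1.111 & 1.235 & 1.372 & 1.524 & 1.694
\end{tabular}
\end{table}

Table~\ref{tab2} shows the price of the best exponent at several loads. It is not monotone in the load. As the load grows, each overtake becomes cheaper, but more overtakes are needed.

\begin{table}[ht]
\centering
\caption{Price of the best overage exponent in the M/M/1 queue.}
\label{tab2}
\begin{tabular}{l|ccccc}
Load $\rho$ & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\ \hline
Overtakes $k(\alpha^*)$ & 0 & 1 & 1 & 2 & 5\\
Price & 1.00 & 1.67 & 1.43 & 1.56 & 1.69
\end{tabular}
\end{table}

The shape of the service distribution also matters. For gamma service times with shape $a$, the Appendix shows that, as $\rho\uparrow1$, the price of the best exponent tends to $e^a$ if $a<1$, to $\sqrt e$ if $a=1$, and to $1$ if $a>1$.

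\section{Conclusion}

For stable non-preemptive M/G/1 queues with unknown service times that satisfy (A1) and (A2), this paper determined the large-threshold trade-off between overage and staleness. The best decay exponents of the two can always be attained together. The conflict appears in the leading constant of the stale update probability, which is multiplied by $\gamma$ each time the required overage exponent passes one of the values $\alpha_k$. Our results do not give a rate of convergence in $H$. Preemptive disciplines, known service times and multiple sources are natural next cases.

\appendix

\subsection{Closed form expressions for M/M/1}

For exponential service with rate $\mu$, we have $\eta=\mu$, $\theta=\mu-\lambda$, $\gamma=1/\rho$ and $m=1/\lambda$. Hence $\alpha^*=\lambda$, $c=\mu-\lambda+\lambda\ln\rho$, $\beta=\rho(1-\ln\rho)$, and
\begin{align*}
\alpha_k=2\mu-\lambda-\frac{\mu}{1+\beta+\cdots+\beta^k}.
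\end{align*}
The condition $\alpha_k\ge\lambda$ is the one stated in Corollary~\ref{mm1}. It holds for $k=0$ exactly when $\rho\le1/2$.

Let $k$ be the least integer with $\alpha_k>\lambda$. By Corollary~\ref{stair}, the family of Theorem~\ref{main}(b) has $P_o/P_o^*\to1$ and $\Do/\Do^*\to1$, and it has $\limsup P_s/P_s^*\le\rho^{-k}$. If $k\ge1$, then $\alpha_{k-1}\le\lambda$ and $\beta\ge\rho$ give
\begin{align*}
1\ge2(1-\rho)(1+\beta+\cdots+\beta^{k-1})\ge2(1-\rho^k).
\end{align*}
Thus $\rho^{-k}\le2$. For $\rho>1/2$, the price of the best exponent therefore lies in $[1/\rho,2]$, and it tends to $2$ as $\rho\downarrow1/2$. Any family with $P_o/P_o^*\to1$ attains that exponent, so the constant $2$ cannot be lowered. The limit $\sqrt e$ is the case $a=1$ below.

\subsection{Heavy traffic with gamma service times}

Let $S$ be gamma with shape $a$ and mean $1/\mu$, so that $\eta=a\mu$, and let $\lambda\uparrow\mu$. Then $\theta\to0$. A Taylor expansion of $cm=\theta m-\ln\gamma$ gives $1-\beta=O(\theta^2)$. The condition $\alpha_k\ge\alpha^*$ reads
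\begin{align*}
d\,(1+\beta+\cdots+\beta^k)\ge1,\qquad d=\frac{\eta+\theta-\alpha^*}{\eta}\ge\frac\theta\eta .
\end{align*}
Since $\beta^k\to1$ uniformly for $k\le2\eta/\theta$, we have $k(\alpha^*)=(1+o(1))/d+O(1)$. The logarithm of the price is therefore
\begin{align*}
k(\alpha^*)\ln(1+\theta/\lambda)=\frac{\theta}{\mu d}+o(1).
\end{align*}
If $a<1$, then eventually $\alpha^*=\eta$ and $d=\theta/\eta$, so the limit is $a$. If $a=1$, then $d=2\theta/\mu$, so the limit is $1/2$. If $a>1$, then $d\ge1-1/a$, so the limit is $0$.

\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in {\em Proc. IEEE INFOCOM}, 2012.

\bibitem{zou} P. Zou, J. Zhang, X. Wei, and S. Subramaniam, ``Overage and staleness metrics for status update systems,'' arXiv:2109.14062, 2021.

\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' {\em IEEE Trans. Inf. Theory}, vol.~65, 2019.

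\bibitem{champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/$2^*$ systems: Exact expressions and bounds,'' in {\em Proc. IEEE INFOCOM}, 2019.

\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' {\em IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{cao} D. Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.

\bibitem{li} A. Li, Y. \.Ince, and E. Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.

\bibitem{panwar} S. S. Panwar, D. Towsley, and J. K. Wolf, ``Optimal scheduling policies for a class of queues with customer deadlines to the beginning of service,'' {\em J. ACM}, vol.~35, 1988.

\bibitem{zwart} B. Zwart, ``Loss asymptotics for the single-server queue with complete rejection,'' {\em Math. Methods Oper. Res.}, vol.~81, pp.~299--315, 2015.

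\bibitem{stolyar} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' {\em Ann. Appl. Probab.}, vol.~11, 2001.

\bibitem{nudge} I. Grosof, K. Yang, Z. Scully, and M. Harchol-Balter, ``Nudge: Stochastically improving upon FCFS,'' {\em Proc. ACM Meas. Anal. Comput. Syst.}, vol.~5, 2021.

\bibitem{yu} G. Yu and Z. Scully, ``Strongly tail-optimal scheduling in the light-tailed M/G/1,'' {\em Proc. ACM Meas. Anal. Comput. Syst.}, vol.~8, 2024.

\bibitem{harlev} A. Harlev, G. Yu, and Z. Scully, ``A Gittins policy for optimizing tail latency,'' in {\em Proc. ACM SIGMETRICS}, 2025.

\bibitem{talak} R. Talak and E. Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601, 2019.

\bibitem{sathya} N. Sathyavageeswaran, A. D. Sarwate, R. D. Yates, and N. Mandayam, ``Age and stability trade-offs in remote monitoring systems,'' arXiv:2606.15746, 2026.

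\bibitem{citir} S. \c{C}{\i}t{\i}r, ``Joint freshness and deadline feasibility in store-and-forward satellite IoT networks,'' arXiv:2610.27966, 2026.

\bibitem{asm82} S. Asmussen, ``Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue,'' {\em Adv. Appl. Probab.}, vol.~14, 1982.

\bibitem{apq} S. Asmussen, {\em Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{charlet} N. Charlet and B. Van Houdt, ``$\gamma$-CounterBoost: Optimizing response time tails using job type information only,'' arXiv:2606.02311, 2026.

\end{thebibliography}

\end{document}
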